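# A Sharp Upper Threshold on the Signal for Benign Overfitting in Two-layer ReLU Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-layer ReLU convolutional network trained by gradient descent is known to overfit noisy labels benignly once the signal exceeds a lower threshold. The known guarantees also cap the signal, at $\|\mu\|\lesssim\sigma_p\sqrt{d/n}$. We determine how far this cap can be raised. With label-flipping rate $p$, the limit is

$$\mu_*=\frac{\sqrt2\,\sigma_p d}{(1-2p)\,n\sqrt{\log n}},$$

including the constant. Below $\mu_*$, overfitting is benign with no limit on the training time, and we prove matching bounds on the exponent of the excess error. At $\|\mu\|=A\mu_*$, for any fixed $A>1$, we give instances that satisfy all the other standard conditions and on which both halves of benign overfitting fail. Gradient descent misclassifies $n^{1-1/A^2+o(1)}$ training points however long it runs, and its test error eventually exceeds the Bayes risk by a constant. Strengthening the signal can therefore destroy benign overfitting.

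## 1 Introduction

An over-parameterized classifier can fit every training label, including the corrupted ones, and still predict almost optimally. This behavior is called *benign overfitting* (Bartlett et al., 2020). For two-layer ReLU convolutional neural networks (CNNs), Kou et al. (2023) located its onset. With $n$ samples, dimension $d$, signal $\mu$ and noise level $\sigma_p$, overfitting changes from harmful to benign at $n\|\mu\|^4\asymp\sigma_p^4d$.

Their theorem also assumes $d\gtrsim n\|\mu\|^2/\sigma_p^2$, as do the analyses of Chatterji and Long (2021) and Frei et al. (2022). This is an upper bound on the signal. A stronger signal makes classification easier, so the assumption looks like an artifact of the proofs. It has indeed been relaxed for linear classifiers and for leaky ReLU networks (Hashimoto et al., 2025; Hashimoto, 2026). This leads to the following question:

*How strong can the signal be before benign overfitting in ReLU CNNs breaks down?*

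We show that the assumption can be weakened substantially but cannot be removed.

### 1.1 Problem Setup

We use the model of Kou et al. (2023) without modification.

**Definition 1.1.** Fix $\mu\in\mathbb R^d$. A sample $(x,y)\sim\mathcal D$ is generated by the following independent choices.

1. The true label $\hat y$ is uniform on $\{\pm1\}$. The observed label is $y=-\hat y$ with probability $p$, and $y=\hat y$ otherwise.
2. The noise vector is $\xi\sim\mathcal N(0,\sigma_p^2I_d)$.
3. The input $x=(x^{(1)},x^{(2)})$ consists of the patches $\hat y\mu$ and $\xi$ in random order.

For $n$ independent samples, a network $f(W,\cdot)$ and $\ell(z)=\log(1+e^{-z})$, the training loss and test error are

$$L_S(W)=\frac1n\sum_{i=1}^n\ell\big(y_if(W,x_i)\big),\qquad L^{0-1}_{\mathcal D}(W)=\mathbb P\big(y\ne\operatorname{sign}f(W,x)\big).$$

### 1.2 Main Contributions

**Theorem 1.2 (Informal).** Suppose $n\|\mu\|^4\gg\sigma_p^4d$. The following hold with high probability.

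1. If $\|\mu\|\le A\mu_*$ with $A<1$, gradient descent reaches arbitrarily small training loss. Its excess test error stays at $\exp(-\Theta(\min\{n\|\mu\|^4/(\sigma_p^4d),\,d/n\}))$.
2. If $\|\mu\|=A\mu_*$ with $A>1$, there are admissible choices of the other parameters for which the training error stalls at $n^{-1/A^2+o(1)}$ and $\liminf_{t\to\infty}L_{\mathcal D}^{0-1}\ge p+(1-2p)/4$.

The theorem has three consequences.

- The admissible signal range of Kou et al. (2023) extends by a factor of order $\sqrt{d/n}$, up to logarithms.
- A guarantee covering their range of widths, step sizes and initializations cannot pass $\mu_*$ by any constant factor.
- Benign overfitting has a second phase transition, on the side of strong signals.

A strong signal moves the filters so quickly that samples whose noise leans against their label switch off every filter. We prove that many of these samples stay switched off forever. They hold the network's response to the signal bounded, while its response to noise grows without bound.

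## 2 Related Work

**Benign overfitting in CNNs.** Cao et al. (2022) introduced the signal-noise decomposition on which our coordinates are based. Kou et al. (2023) extended it to ReLU, label flips and noise that is not orthogonal to the signal. Later work treats mini-batch training (Chen et al., 2023) and XOR data (Meng et al., 2023). Han et al. (2025) reach $n\|\mu\|^2=\Theta(\sigma_p^2d)$ with label noise. The inequality $d\gtrsim n\|\mu\|\sigma_p^{-1}\sqrt{\log n}$ appears in the activation analysis of Kou et al. and among the hypotheses of Han et al. In both papers it is implied by a much stronger restriction on the signal. We show that it marks the actual boundary.

**Strong signals.** Hashimoto et al. (2025) found that the error bounds of maximum-margin linear classifiers change form at $n\|\mu\|^2\asymp\sigma_p^2d$. Hashimoto (2026) treats strong signals for leaky ReLU networks without label flips. Xiang and Chakraborty (2026) prove convergence of the loss for CNNs with clean labels and noise orthogonal to the signal.

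**Failure to interpolate.** The closest precursor of our negative result is George et al. (2023). In their fully connected networks, trained with hinge loss, a strong signal makes the corrupted points deactivate all neurons. There the signal and noise share a preactivation, training terminates, and the test error is small. Here the noise has its own gate, clean and corrupted samples are both affected, and the test error deteriorates. Boursier and Flammarion (2025) show that early alignment can prevent interpolation, whereas Dana et al. (2025) show that logarithmic width suffices on weakly correlated inputs.

## 3 Preliminaries

**Notation.** Limits are taken as $n\to\infty$, and "with high probability" means with probability $1-o(1)$. Positive constants $c,C$ depend only on parameters declared fixed. Error terms are uniform over indices and over the stated time range. We write $a=b\pm E$ for $|a-b|\le E$, and $\Delta a(t)=a(t+1)-a(t)$. The standard normal distribution function is $\Phi$.

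**Two-layer CNNs.** With $\sigma(z)=\max\{z,0\}$, the network is

$$f(W,x)=\frac1m\sum_{j=\pm1}\sum_{r=1}^m j\big[\sigma(\langle w_{jr},x^{(1)}\rangle)+\sigma(\langle w_{jr},x^{(2)}\rangle)\big].$$

**Training algorithm.** The entries of $W^{(0)}$ are independent $\mathcal N(0,\sigma_0^2)$ variables. We run $W^{(t+1)}=W^{(t)}-\eta\nabla L_S(W^{(t)})$ with $\sigma'(0)=1$. The effective step size on the noise is

$$h=\eta\sigma_p^2d/(nm).$$

## 4 Main Results

**Condition 4.1.** The noise rate $p\in(0,1/10]$ is fixed. For a large absolute constant $C_0$ and a small constant $\theta_0=\theta_0(p)$:

1. $d/(n^2\log n)\to\infty$.
2. $C_0\log n\le m\le\operatorname{poly}(n)$.
3. $n\|\mu\|^4/(\sigma_p^4d)\to\infty$.
4. $0<\sigma_0\le\min\{\sqrt n/(\sigma_pd),\ 1/(\|\mu\|\log n)\}$.
5. $0<\eta\le\min\{n/(\sigma_p^2d),\ \theta_0m/\|\mu\|^2\}$.

Item 3 places us above the known lower threshold. The second entries in items 4 and 5 keep the initial output small and the step stable. They are redundant in the signal range of Kou et al. (2023).

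**Theorem 4.2 (Below the threshold).** Fix $A<1$. Under Condition 4.1 and $\|\mu\|\le A\mu_*$, the following hold with high probability.

1. For every integer $T\ge2/h$,
$$\frac1T\sum_{t<T}L_S(W^{(t)})\le \frac{C\log^2(hT)}{hT}.$$
2. For every $t\ge1/h$, with $\mathsf E=\min\{n\|\mu\|^4/(\sigma_p^4d),\ d/n\}$,
$$e^{-C\mathsf E}\le L^{0-1}_{\mathcal D}(W^{(t)})-p\le e^{-c\mathsf E}.$$

**Theorem 4.3 (Above the threshold).** Fix $p\in(0,1/10]$ and $\theta\in(0,\theta_0]$. There is $K=K(p,\theta)$ such that the following holds for all fixed $A>1$ and $\nu>0$. Suppose that

$$\|\mu\|=A\mu_*,\qquad d\ge n^K,\qquad m\ge C_0\log n,\qquad m\log d=n^{o(1)},$$

$$\eta=\theta m/\|\mu\|^2,\qquad 1/n\le\sigma_0\sqrt d\,\|\mu\|\le1 .$$

Then Condition 4.1 holds for large $n$, and with high probability:

1. At every $t\ge1$, at least $n^{1-1/A^2-\nu}$ samples have $y_if(W^{(t)},x_i)\le0$.
2. Whenever $ht\ge n^C$, at most $n^{1-1/A^2+\nu}$ samples do.
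3. Whenever $ht\ge n^C$,
$$L^{0-1}_{\mathcal D}(W^{(t)})\ge p+\frac{1-2p}{2}\,\Phi\Big(-\frac{C\sqrt{d/n}\,\log n}{\log(ht)}\Big).$$
In particular, $\liminf_{t\to\infty}L^{0-1}_{\mathcal D}(W^{(t)})\ge p+(1-2p)/4$.

**Remark 4.4.** The same $n,d,m,\eta,\sigma_0$ can be used in both theorems, so changing only the signal produces the transition. Theorem 4.3 is a family of examples and makes no claim for other hyperparameters or for $A\to\infty$. Interpolation fails at every iteration. Constant excess test error is proved only once $\log(ht)\gtrsim\sqrt{d/n}\log n$, which is beyond any polynomial horizon.

**Comparison with prior works.** For small $p$ and large $m/\log n$, the instances in Theorem 4.3 meet every requirement of Kou et al. (2023, Condition 4.1) except $d\ge Cn\sigma_p^{-2}\|\mu\|^2\log T^*$, where $T^*$ is their polynomial horizon. That requirement therefore cannot be deleted. Theorem 4.2 replaces it by the optimal one and removes the horizon. It also shows that their error exponent is tight in their range and saturates at $d/n$ beyond it.

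## 5 Overview of Proof Techniques

Rescale so that $\sigma_p=1$. Write $\hat\mu=\mu/\|\mu\|$ and $\xi_i=z_i\hat\mu+\zeta_i$ with $\zeta_i\perp\mu$. Set

$$G_{ik}=\frac{\langle\zeta_i,\zeta_k\rangle}{d},\quad \varepsilon=\frac1{\|\mu\|},\quad \theta=\frac{\eta\|\mu\|^2}{m},\quad \lambda=\frac\theta h,\quad \kappa=\varepsilon\lambda,\quad \chi_i=y_i\hat y_i .$$

A sample is *clean* if $\chi_i=1$ and *flipped* otherwise. The four *groups* are the level sets of $(\hat y_i,\chi_i)$.

Let $\gamma_{jr}=\langle w_{jr},j\mu\rangle$ and $u_{jri}=\langle w_{jr},\xi_i\rangle$. The *gate* $(j,r,i)$ is *open* if $u_{jri}\ge0$. It is an *own* gate if $j=y_i$ and an *opposite* gate otherwise. A sample is *silent* if all of its $2m$ gates are closed.

The margin of sample $i$ is $y_if(W,x_i)=\chi_ib_{\hat y_i}+N_i$, where

$$b_j=\frac1m\sum_r\big[\sigma(\gamma_{jr})+\min\{\gamma_{-j,r},0\}\big],\qquad N_i=\frac1m\sum_{j,r}jy_i\,\sigma(u_{jri}).$$

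Put $\phi(x)=1/(1+e^x)$, $a_i=\phi(\chi_ib_{\hat y_i}+N_i)$ and $q_j=\frac1n\sum_{\hat y_i=j}\chi_ia_i$. Taking inner products in the gradient update gives, with $\rho_{jri}(0)=0$,

$$\begin{aligned}
\Delta\rho_{jri}&=jy_i\,h\,a_i\,\mathbf 1\{u_{jri}\ge0\},\\
\Delta\gamma_{jr}&=\theta q_j\mathbf 1\{\gamma_{jr}\ge0\}+\theta q_{-j}\mathbf 1\{\gamma_{jr}\le0\}+e_{jr},\qquad e_{jr}=\frac{j\kappa}{n}\sum_iz_i\Delta\rho_{jri},\\
\Delta u_{jri}&=j\varepsilon z_i\Delta\gamma_{jr}+\sum_kG_{ik}\Delta\rho_{jrk}.
\end{aligned}\tag{1}$$

These equations explain $\mu_*$. In the first step an open own gate moves by about

$$\frac h2\Big(1+\frac{1-2p}{2}\,\kappa\,y_iz_i\Big).$$

The smallest $y_iz_i$ is about $-\sqrt{2\log n}$, so this quantity first becomes negative at $\|\mu\|=\mu_*$. The rest of the proof shows that this first step determines the outcome at all later times.

### 5.1 Key Technique 1: Balance of Accumulated Gradients

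Kou et al. (2023) compare the $a_i$ at each step, using that the signal contributes $O(1)$ to each margin. That fails for strong signals. We compare the accumulated quantities

$$R_i(t)=h\sum_{s<t}a_i(s),\qquad \bar R=\max_iR_i,\qquad Q_j(t)=\theta\sum_{s<t}q_j(s)=\frac\lambda n\sum_{\hat y_i=j}\chi_iR_i(t).$$

**Proposition 5.1.** Under the assumptions of Theorem 4.2, with high probability every initially open own gate stays open forever. For $t\ge1/h$ we have $R_i\asymp\bar R\ge c$ and $\gamma_{jr}\asymp\min\{\lambda,1\}\bar R$.

### 5.2 Key Technique 2: Decoupling the State from the Noise

Above the threshold, many samples are silent at a time $t_0=\Theta(\log n)$. They have already influenced the filters, and the discontinuous dynamics could amplify that influence. We absorb it into the Gaussian initialization by a change of variables.

Let $\mathcal I=(y_i,\hat y_i,z_i)_{i\le n}$ and $X(t)=(\gamma(t),u(t))$.

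**Lemma 5.2.** Under the assumptions of Theorem 4.3, there is a law $\tilde{\mathbb P}$ for $(\mathcal I,X(t_0),\zeta)$ with two properties. Under it, the $\zeta_i$ are independent standard Gaussians in $\mu^\perp$, independent of $(\mathcal I,X(t_0))$. Moreover, $\mathbb P(\mathcal A)\le2\tilde{\mathbb P}(\mathcal A)+o(1)$ for every event $\mathcal A$ determined by these variables.

### 5.3 Key Technique 3: Persistence of Silent Samples

The interaction terms $G_{ik}\rho_{jrk}$ soon become far larger than the amount by which a gate was closed. A sample can stay silent only if these terms keep pointing the right way, for all filters and all time. We show that the normalized training path has small Gaussian width, so this has probability $n^{-o(1)}$. A martingale handles the dependence of the path on the samples that reactivate.

**Proposition 5.3.** Under the assumptions of Theorem 4.3, with high probability each group contains at least $n^{1-1/A^2-\nu}$ samples that are silent at every $t\ge t_0$. Moreover, $|b_j(t)|\le3\log n$ for all $j$ and $t$.

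## 6 Conclusion and Future Work

Guarantees of benign overfitting for the two-layer ReLU CNN extend up to the signal strength $\mu_*$ and no further. Past that point, a vanishing fraction of silent samples can prevent interpolation and eventually spoil generalization. It remains open how the boundary moves at polynomial width, and whether the deterioration in test error can occur in polynomial time when $d$ is close to $n$.

## Appendix A. Preliminary Lemmas

We use two standard facts (Vershynin, 2018).

- *Gaussian concentration.* An $M$-Lipschitz function of a standard Gaussian vector exceeds its mean by $x$ with probability at most $2e^{-cx^2/M^2}$.
- *Sudakov–Fernique inequality.* If the increments of one centered Gaussian process have variances no larger than those of another, then its expected supremum is no larger.

Assume Condition 4.1 and $\|\mu\|\le A\mu_*$, where $A$ is fixed and may exceed $1$. Put $z_*=\sqrt{2\log n}$, $\alpha=0.49$ and $\lambda_1=\min\{\lambda,1\}$, and take $\theta_0\le1/5$. For large $n$,

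$$\tfrac{1-2p}{2}\kappa z_*\le A,\qquad h\le1/m,\qquad\varepsilon z_*=o(1),\qquad\kappa=o(\lambda_1),\qquad\theta\le\theta_0\lambda_1 .$$

**Lemma A.1.** The following hold with high probability.

1. Clean groups have size $(1-p+o(1))n/2$ and flipped groups have size $(p+o(1))n/2$. Also $\max_i|z_i|\le z_*$ and $\sum_i|z_i|\le n$.
2. $|G_{ik}-\mathbf 1\{i=k\}|\le\delta/n$, where $\delta=Cn\sqrt{\log n/d}=o(1)$. Hence $\|G-I\|\le\delta$ and $\sum_i\xi_i\xi_i^\top\preceq2dI$.
3. $\|w_{jr}^{(0)}\|\le2\sigma_0\sqrt d$, $\ |u_{jri}(0)|\le C\sigma_0\sqrt d\,z_*=o(1)$, and $|\gamma_{jr}(0)|\le C\sigma_0\|\mu\|z_*=o(\lambda_1)$.
4. Initially, each sample has at least $\alpha m$ open own gates, and each filter is open on at least a third of each group.

*Proof.* Apply the Gaussian, Bernstein and Hoeffding tail bounds with a union bound, noting that $n\Phi(-z_*)\to0$. The last claim of item 2 holds because the $\xi_i$ have Gram matrix $dG+zz^\top$. In item 4, condition on the data for the first claim, and on the filter and labels for the second. ∎

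We work on this event from now on. Define

$$P(s,t)=\max_{j,r,i}|\rho_{jri}(t)-\rho_{jri}(s)|\le h(t-s).$$

Each $\rho_{jri}$ is monotone, so (1) gives

$$|e_{jr}|\le\varepsilon\theta,\qquad\sum_{s\le t'<t}|e_{jr}(t')|\le\kappa P(s,t),\qquad|\Delta\gamma_{jr}|\le2\theta,\qquad|\Delta u_{jri}|\le Ch,\tag{2}$$

$$u_{jri}(t)-u_{jri}(s)=\rho_{jri}(t)-\rho_{jri}(s)+j\varepsilon z_i\big(\gamma_{jr}(t)-\gamma_{jr}(s)\big)\pm\delta P(s,t).\tag{3}$$

Freeze any pattern of signal and noise activations, so that $f_i=f(\cdot,x_i)$ is linear. By Cauchy–Schwarz, $\langle\nabla f_i,V\rangle^2\le\frac4m\sum_{j,r}(\langle v_{jr},\mu\rangle^2+\langle v_{jr},\xi_i\rangle^2)$. Therefore

$$\frac\eta n\sum_i\nabla f_i\nabla f_i^\top\preceq4(\theta+2h)I.\tag{4}$$

Since $\ell''\le1/4$, each frozen gradient step is a diffeomorphism. The iterates thus have densities, and almost surely no $\gamma_{jr}(t)$ is zero.

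**Lemma A.2.** Let $\bar w=\frac1m\sum_{j,r}jw_{jr}$ and $B=\max_j|b_j|$. Then

$$L^{0-1}_{\mathcal D}\ge p+\tfrac{1-2p}{2}\,\Phi(-2B/\|\bar w\|).$$

If $H=\min_jb_j/\max_{j,r}\|w_{jr}\|\ge2$, then also $L^{0-1}_{\mathcal D}\le p+2e^{-cH^2}$.

*Proof.* Write $\hat yf=b_{\hat y}+\hat yF(\xi)$, where $F(\xi)=\frac1m\sum_{j,r}j\sigma(\langle w_{jr},\xi\rangle)$. We have

$$p+(1-2p)\mathbb P(\hat yf<0)\le L^{0-1}_{\mathcal D}\le p+\mathbb P(\hat yf\le0).$$

Since $F(\xi)-F(-\xi)=\langle\bar w,\xi\rangle$, symmetry gives

$$\mathbb P(\hat yf<0)\ge\tfrac12\mathbb P(|F|>B)\ge\tfrac14\mathbb P(|\langle\bar w,\xi\rangle|>2B).$$

For the upper bound, apply Gaussian concentration to $\frac1m\sum_r\sigma(\langle w_{-\hat y,r},\xi\rangle)$. Its mean and Lipschitz constant are at most $\max\|w_{jr}\|$. ∎

## Appendix B. Two-Stage Analysis

### B.1 First Stage

This subsection applies on both sides of the threshold. Let $b_*=\log((1-p)/p)$.

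**Lemma B.1.** Let $\tau=\tau_n\to0$ sufficiently slowly, and let $T_1=\lceil\tau/h\rceil$. For $t\le T_1$:

(a) $\gamma_{jr}=Q_j+o(\lambda_1\tau)$ and $c\min\{\theta t,1\}\le Q_j\le b_*+o(1)$.

(b) $a_i=\phi(\chi_iQ_{\hat y_i})+o(1)\ge c$.

(c) If $\frac{1-2p}{2}\kappa|z_i|\le1-\nu$ for a fixed $\nu>0$, the initially open own gates of $i$ remain open.

We also take $\tau$ so that $1/\log n$, $h$, $\varepsilon z_*$ and the bound on $|u_{jri}(0)|$ are all $o(\tau)$.

*Proof.* By (2), $N_i=o(1)$ whenever $ht=o(1)$. Hence $q_j=\frac12(\phi(b_j)-p)+o(1)$.

Let $T_0$ be the first time $t\ge1$ at which all $\gamma_{jr}$ are positive. While all of them are $o(1)$, each $\gamma_{jr}$ and each $Q_j$ gains $\theta((1-2p)/4+o(1))$ per step, whatever the signs. Thus $\theta(T_0-1)=o(\lambda_1)$, $hT_0=o(1)$, and $\gamma_{jr}-Q_j=o(\lambda_1)$ up to $T_0$. These estimates do not involve $\tau$. For slowly decreasing $\tau$, we therefore have $T_0\le T_1$ and the last error is $o(\lambda_1\tau)$.

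After $T_0$, as long as the signs remain positive, $\gamma_{jr}-Q_j$ changes by at most $\kappa hT_1=o(\lambda_1\tau)$. So both before and after $T_0$, we have $b_j=Q_j+o(1)$ and

$$\Delta Q_j,\ \Delta\gamma_{jr}=\theta\big[\tfrac12(\phi(Q_j)-p)+o(1)\big].\tag{5}$$

If $Q_j\le1$, these increments are at least $c\theta$. If $Q_j>1$, one step leaves both quantities above $1/2$. This preserves the signs and gives the lower bound on $Q_j$. The map $x\mapsto x+\frac\theta2(\phi(x)-p)$ is increasing and has the attracting fixed point $b_*$, which gives the upper bound. This proves (a) and (b).

For (c), both clean and flipped samples satisfy $a_i\ge\phi(Q_{y_i})-o(1)$. Since $p-o(1)\le\phi(Q_{y_i})\le1/2$, equation (5) gives $|\Delta\gamma_{y_ir}|\le\theta(\frac{1-2p}{2}a_i+o(1))$. By (3), an open own gate has $\Delta u_{y_iri}\ge h(\nu a_i-o(1))>0$. ∎

**Lemma B.2.** Let $i,k$ be in the same group, or let $i$ be clean and $k$ flipped. Suppose that throughout $[T_1,t]$,

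$$\chi_ib_{\hat y_i}\ge\chi_kb_{\hat y_k},\qquad N_i\ge\alpha R_i-E,\qquad N_k\le R_k+E,$$

where $E\ge0$ is nondecreasing in time. Then $\alpha R_i\le R_k+2E+h$ at time $t$.

*Proof.* At $T_1$ we have $\alpha R_i\le R_k$ by Lemma B.1(b). If $\alpha R_i-R_k\ge2E$, then $a_i\le a_k$, so this difference does not increase. Otherwise it increases by at most $h$. ∎

### B.2 Second Stage

*Proof of Proposition 5.1.* Let $S_j=\frac1n\sum_{\hat y_i=j}R_i$. We prove the following by induction on $t\ge T_1$, with constants depending only on $p$:

- (i) All initially open own gates have stayed open.
- (ii) $\min_iR_i\ge c_1\bar R$.
- (iii) $c_2\lambda_1S_j\le Q_j\le2\bar R+C_1+1$.

Since $A<1$, Lemma B.1 gives the base case, as well as $\bar R\ge c\tau$. Assume (i)–(iii) up to time $t$. Applying (2) successively in time gives

$$\gamma_{jr}=Q_j+o(\lambda_1\bar R)=(1+o(1))Q_j>0,$$

and the same estimate holds for $b_j$. Then (3) gives

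$$u_{jri}=\rho_{jri}+o(\bar R),\qquad\alpha R_i-o(\bar R)\le N_i\le R_i+o(\bar R).\tag{6}$$

**Items (i) and (ii).** By Lemma B.2, $\alpha R_i\le R_k+o(\bar R)$ within each group, and also whenever $i$ is clean and $k$ is flipped. Let $R^{\rm cl}_j$ and $R^{\rm fl}_j$ be the averages over the clean and flipped groups with true label $j$. From $Q_j\ge0$ we get $R^{\rm cl}_j\ge pR^{\rm fl}_j$.

These inequalities connect all four groups. They give $\min_iR_i\ge2c_1\bar R$ if $c_1$ is small in terms of $p$. Since one step changes $R_i$ and $u_{jri}$ by $O(h)=o(\bar R)$, item (ii) holds at $t+1$, and (6) gives (i).

**Upper bound in (iii).** Choose $C_1$ with $\phi(C_1)\le p/4$. If $Q_j\ge2\bar R+C_1$, then among samples with true label $j$, the flipped ones have $a_i\ge1/2$ and the clean ones have $a_i\le p/4$. So $Q_j$ decreases. Otherwise it increases by at most $\theta<1$.

**Lower bound in (iii).** Let $c_3>0$ be small. Suppose first that $Q_j\le c_3\lambda_1(1+\bar R)$. The definition of $Q_j$ and $p\le1/10$ give

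$$b_j\le2c_3(1+\bar R),\qquad R^{\rm fl}_j\ge9R^{\rm cl}_j-Cc_3(1+\bar R).$$

Take a flipped $k$ and a clean $i$ with true label $j$. By (6) and the comparison within groups, the margin of $k$ minus the margin of $i$ is at least

$$\alpha^2R^{\rm fl}_j-\alpha^{-1}R^{\rm cl}_j-2b_j-o(\bar R)\ge(9\alpha^2-\alpha^{-1})c_1\bar R-Cc_3(1+\bar R).$$

Since $9\alpha^2>\alpha^{-1}$, this is at least $-1$ when $c_3$ is small in terms of $p$. Hence $a_k\le e\,a_i$. The sum of the $a_k$ over the flipped group is then at most a third of the sum over the clean group, so $\Delta Q_j\ge\frac\lambda2\Delta S_j$.

Suppose instead that $Q_j>c_3\lambda_1(1+\bar R)$. Taking $\theta_0\le c_3/2$ gives

$$Q_j(t+1)\ge c_3\lambda_1(\bar R(t)+1/2)\ge c_3\lambda_1S_j(t+1).$$

In both cases (iii) persists if $c_2\le\min\{c_3,1/2\}$. This completes the induction.

While $\bar R\le1$, flipped samples have $a_i\ge\phi(2)$. Thus $\bar R\ge c$ for $t\ge1/h$. Combining (iii) with $Q_j\le\lambda\bar R$ gives $Q_j\asymp\lambda_1\bar R$. ∎

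### B.3 Proof of Theorem 4.2

For the loss we use the comparison argument of Kou et al. (2023), with a comparator orthogonal to $\mu$:

$$w^*_{jr}=\frac{3\log(hT)}{d}\sum_{y_i=j}\zeta_i .$$

By Proposition 5.1, at every time,

$$y_i\langle\nabla f_i,W^*\rangle\ge3(\alpha-2\delta)\log(hT)\ge\log(hT).$$

Homogeneity of $f$ and convexity of $\ell$ give $\langle\nabla L_S,W-W^*\rangle\ge L_S-1/(hT)$. By (4) and $|\ell'|^2\le\ell$, we also have $\eta\|\nabla L_S\|^2\le L_S$. Therefore

$$\Delta\|W-W^*\|^2\le-\eta L_S+2\eta/(hT).$$

Summing and using $\|W^{(0)}-W^*\|^2\le Cmn\log^2(hT)/d$ proves item 1.

For $t\ge1/h$, Proposition 5.1 gives $b_j\asymp\lambda_1\bar R$. Since $\varepsilon\lambda_1\le\sqrt{n/d}$,

$$\|w_{jr}\|\le\|w^{(0)}_{jr}\|+\varepsilon|\gamma_{jr}|+\frac1d\Big\|\sum_i\rho_{jri}\zeta_i\Big\|\le C\sqrt{n/d}\,\bar R .$$

By (6), $y_i\langle\bar w,\xi_i\rangle\ge c\bar R$ for all $i$. Lemma A.1(2) then gives $\|\bar w\|\ge c\sqrt{n/d}\,\bar R$. Since $\lambda_1^2d/n=\mathsf E\to\infty$, Lemma A.2 proves item 2. ∎

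## Appendix C. Analysis Above the Threshold

Assume the hypotheses of Theorem 4.3. Condition 4.1 follows by substitution, since $\|\mu\|\asymp d/(n\sqrt{\log n})$.

The symbol $\iota$ denotes a bound of the form $n^C/\sqrt d$. Its exponent depends only on $p$ and $\theta$, and may increase from line to line. We choose $K$ last, so that every $\iota$ below is at most $n^{-20}$. We have

$$\delta,h\le\iota,\qquad\varepsilon\le\iota/\sqrt d,\qquad h=\frac{(1-2p)\theta}{2A}\,\varepsilon z_*,\qquad |u_{jri}(0)|\le Ch.$$

It suffices to prove the counts with $O(\nu)$ in the exponents, for all small $\nu<1/4$. Call a sample *regular* if $|z_i|\le(1-\nu)z_*/A$. By Markov's inequality, with high probability at most $n^{1-(1-\nu)^2/A^2}$ samples are irregular.

### C.1 The First $O(\log n)$ Steps

**Lemma C.1.** There is $t_0=\Theta(\log n)$, depending only on $n,p,\theta$, such that with high probability:

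(a) $|u_{jri}(t)|\ge\varepsilon n^{-3}$ and $|\gamma_{jr}(t)|\ge n^{-3}/\sqrt d$ for all $t\le t_0$.

(b) At $t_0$ all opposite gates are closed, and each group has at least $n^{1-(1+\nu)^2/A^2-o(1)}$ silent samples.

(c) $|\gamma_{jr}(t)-\gamma_{jr}(t_0)|\le Cn^{-10}$ for $t_0\le t\le n^{-10}/h$.

*Proof.* Let $\gamma^\circ,b^\circ,a^\circ$ be produced by the recursion for $\gamma$, started at $\gamma(0)$, with every $N_i$ and $e_{jr}$ replaced by zero. They depend only on the labels and $\gamma(0)$.

After one step all $\gamma^\circ_{jr}$ exceed a positive constant. From then on, $b_j^\circ$ is iterated by an increasing map that contracts $[0,b_*+1]$ by a factor $1-c$ and has fixed point $b_*+o(1)$. So $\gamma^\circ_{jr}$ increases and converges geometrically. Choose an even $t_0=\Theta(\log n)$ such that $\gamma^\circ_{jr}(t_0/2)$ is within $n^{-10}$ of the limit.

By Lemma B.1, $\gamma_{jr}\ge c$ on $[1,T_1]$. Since $|N_i(t)|\le Ch(t+1)$, the contraction gives $|b_j-b^\circ_j|\le Ch(t+1)$. After the first step, $\gamma_{jr}-b_j$ changes only through the terms $e_{jr'}$. Hence

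$$|\gamma_{jr}(t)-\gamma_{jr}^\circ(t)|\le Ch(t+1)\qquad(t\le T_1).$$

This proves (c). Together with (3), it gives for $t\le t_0$

$$u_{jri}(t)=\langle w^{(0)}_{jr},\zeta_i\rangle+j\varepsilon z_i\gamma^\circ_{jr}(t)+jy_ih\sum_{s<t}a^\circ_i(s)\mathbf 1\{u_{jri}(s)\ge0\}\pm\iota\varepsilon.\tag{7}$$

**Part (a).** The first two terms of (7) are $O(h)$, and $a_i^\circ\ge c$. So there is a constant $C_2$ such that, once a gate has been open $C_2$ times, $u_{jri}$ has sign $jy_i$ through time $t_0$. Each gate therefore has at most $(t_0+2)^{C_2}$ possible histories.

Condition on the data and $\gamma(0)$. For a fixed history, the second and third terms of (7) are constants. The first is Gaussian with standard deviation at least $\varepsilon/(2n)$. Their sum lies within $2\varepsilon n^{-3}$ of zero with probability $O(n^{-2})$. A union bound over the $n^{1+o(1)}$ choices of gate, time and history proves the bound on $u$.

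The bound on $\gamma$ needs checking only at $t=0$. It holds there because $\gamma_{jr}(0)$ is Gaussian with standard deviation at least $1/(n\sqrt d)$.

**Part (b).** An opposite gate is open at most $C_2$ times, so it is closed at some time in $[t_0/2,t_0]$. By (7), it can then rise by at most $\varepsilon(z_*n^{-10}+\iota)$ before $t_0$. By (a), it stays closed.

With high probability each group has $n^{1-(1+\nu)^2/A^2-o(1)}$ samples with $y_iz_i\le-(1+\nu)z_*/A$. Conditionally on the data, Markov's inequality shows that all but an $o(1)$ fraction of these also satisfy

$$\max_{j,r}|u_{jri}(0)|\le3\varepsilon\sqrt{\log m}=o(h).$$

For each such sample,

$$u_{y_iri}(1)\le\frac h2-(1+\nu)\frac h2+o(h).$$

By (7) and the monotonicity of $\gamma^\circ$, its own gates remain closed through $t_0$. ∎

### C.2 Proof of Lemma 5.2

Fix data satisfying Lemma A.1(1–2), and use the coordinates

$$\omega_{jr}=\sigma_0^{-1}\big(\langle w_{jr},\hat\mu\rangle,\ \langle w_{jr},\zeta_1\rangle/\sqrt d,\ \ldots,\ \langle w_{jr},\zeta_n\rangle/\sqrt d\big).$$

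Given $\mathcal I$, they are in linear bijection with $X$:

$$\gamma_{jr}=j\sigma_0\|\mu\|\omega_{jr0},\qquad u_{jri}=\sigma_0(z_i\omega_{jr0}+\sqrt d\,\omega_{jri}).\tag{8}$$

Let $\Sigma=I_{2m}\otimes\operatorname{diag}(1,G)$, so that $\omega(0)\sim\mathcal N(0,\Sigma)$. For a frozen pattern $g$ of signal and noise activations, the loss is a function $\mathcal L_g(\omega)$ that depends on the data only through $\mathcal I$. With $U_g=\eta\sigma_0^{-2}\nabla\mathcal L_g$, the gradient step is

$$F_g^\Sigma(\omega)=\omega-\Sigma U_g(\omega).$$

Three bounds hold for all $\omega$.

- By (4), $\|DU_g\|\le(\theta+2h)/(1-\delta)\le1/4$. So $F_g^\Sigma$ and $F^I_g$ are diffeomorphisms with 2-Lipschitz inverses.
- $DU_g$ is $C$-Lipschitz. This follows from (4), the bound $|\ell'''|\le1$, and the fact that the margins are 1-Lipschitz in $\omega$.
- $\|(\Sigma-I)U_g\|\le\iota$. Only the coordinates with $i\ge1$ contribute, and those coordinates of $U_g$ have size at most $h/(\sigma_0\sqrt d)\le Cnz_*$.

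Let $\Omega$ be the set of initial points of norm at most $n$ whose trajectories satisfy Lemma C.1(a). With high probability $\omega(0)\in\Omega$. For such a trajectory, with patterns $g_t$, define backwards

$$\tilde\omega(t_0)=\omega(t_0),\qquad\tilde\omega(t)=(F^I_{g_t})^{-1}(\tilde\omega(t+1)).$$

Then $\|\tilde\omega(t)-\omega(t)\|\le2\|\tilde\omega(t+1)-\omega(t+1)\|+\iota$. Since $2^{t_0}\le n^C$, all these distances are at most $\iota$. By (8) and Lemma C.1(a), $\tilde\omega(t)$ also has pattern $g_t$. Thus $\tilde\omega$ is an actual trajectory of the dynamics with $\Sigma$ replaced by $I$.

The map $\Psi:\omega(0)\mapsto\tilde\omega(0)$ is injective on $\Omega$, because $\tilde\omega(0)$ determines the patterns and the endpoint, and each $F_g^\Sigma$ is invertible. On each of finitely many pieces it is the restriction of a diffeomorphism, with

$$\log\det D\Psi=\sum_{t<t_0}\Big[\log\det\big(I-\Sigma DU_{g_t}(\omega(t))\big)-\log\det\big(I-DU_{g_t}(\tilde\omega(t))\big)\Big]=\pm\iota .$$

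Here the two matrices have dimension at most $n^2$, have inverses of norm at most $2$, and differ by at most $\iota$. The log-densities of $\mathcal N(0,\Sigma)$ at $\omega(0)$ and of $\mathcal N(0,I)$ at $\tilde\omega(0)$ also differ by at most $\iota$.

Let $\mathsf Q_{\mathcal I}$ be the law at time $t_0$ of the dynamics with $\Sigma=I$, started from $\mathcal N(0,I)$. It does not depend on $\zeta$. Changing variables gives, for every measurable $S$,

$$\mathbb P\big(\omega(t_0)\in S,\ \omega(0)\in\Omega\mid\mathcal I,\zeta\big)\le2\,\mathsf Q_{\mathcal I}(S).$$

Define $\tilde{\mathbb P}$ by drawing $\mathcal I$ and $\zeta$ as usual and then drawing the state from $\mathsf Q_{\mathcal I}$. Integrating the last inequality proves the lemma. ∎

### C.3 Scale of the Coefficients

Let $T_b$ be the first time at which $\max_j|b_j|>3\log n$, with $T_b=\infty$ if there is none. Then $T_b>T_1>t_0$.

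**Lemma C.2.** For $s\le t\le T_b$, we have $|\gamma_{jr}(t)-\gamma_{jr}(s)|\le n(1+P(s,t))$. Consequently,

$$u_{jri}(t)-u_{jri}(s)=\rho_{jri}(t)-\rho_{jri}(s)\pm\iota(1+P(s,t)).\tag{9}$$

*Proof.* Put $E=\kappa P(s,t)$. Suppose first that $\gamma_{jr}$ has constant sign on $[s,t]$. For some $l\in\{\pm1\}$, its increments follow those of $Q_l$ with total error at most $E$, and it is one of the terms in

$$mb_l=\sum_{r'}\sigma(\gamma_{lr'})+\sum_{r'}\min\{\gamma_{-l,r'},0\}.$$

Let $Q_l$ attain its minimum on $[s,t]$ at $s'$ and its maximum at $t'$. Assume $s'\le t'$. The other case follows by reversing signs, which exchanges the two sums.

No term falls by more than $E+2\theta$ between $s'$ and $t'$. A term of the first sum that starts above $E$ stays positive and follows $Q_l$, and any other term of that sum can lose at most $E$. For a term of the second sum that is negative at $t'$, consider its last negative stretch within $[s',t']$. It loses at most $E$ over that stretch, which starts either at $s'$ or within $2\theta$ of zero.

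It follows that

$$m\big(b_l(t')-b_l(s')\big)\ge Q_l(t')-Q_l(s')-E-2m(E+2\theta).$$

Since $|b_l|\le3\log n+1$ through $T_b$, the oscillation of $\gamma_{jr}$ is at most $Cm(\log n+E)$.

If $\gamma_{jr}$ changes sign, apply this bound to its first and last stretches of constant sign. Each has an endpoint within $2\theta$ of zero. As $m=n^{o(1)}$, the first claim follows, and (3) gives (9). ∎

Write

$$\bar\rho_i=\frac1m\sum_r\rho_{y_iri},\qquad\Lambda(t)=\log(1+ht),\qquad D(t)=6\log n+\iota\Lambda(t).$$

**Lemma C.3.** For $t\le T_b$:

(a) $u_{jri}=\rho_{jri}\pm\iota(1+\Lambda)$, $\ N_i=\bar\rho_i\pm\iota(1+\Lambda)$, and $\bar\rho_i\le\Lambda+D$. Opposite coefficients have size at most $\iota(1+\Lambda)$.

(b) If an own gate of $i$ is open throughout $[s,t)$ and $\Lambda(t)\ge\Lambda(s)+1$, then $\bar\rho_i(t)\ge\Lambda(t)-2D(t)$.

(c) Regular samples keep their initially open own gates. For $t\ge T_1$ they satisfy $R_i\ge c(1+\Lambda)/\log^2n$, and $R_i\le3R_k$ for regular $i,k$ in the same group.

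(d) $N_i\ge-\iota$ for every $i$.

*Proof.* (a) Let $M=\max_i\bar\rho_i$, which is nondecreasing. By (9), $u_{jri}=\rho_{jri}\pm\iota(1+P(0,t))$. An opposite coefficient moves only when its gate is open, so its size is at most $\iota(1+P(0,t))$. Own coefficients are at most $mM$. Hence $1+P(0,t)\le2(1+mM)$, and all these errors are at most $\iota(1+M)$.

Since $\frac12e^{-\sigma(x)}\le\phi(x)\le e^{-x}$, before $T_b$ we have

$$\log a_i=-\bar\rho_i\pm(4\log n+\iota M).$$

Now $\Delta\bar\rho_i\le ha_i$ gives $\Delta e^{\bar\rho_i}\le2hn^4e^{\iota M}$. Summing yields $M\le\Lambda+5\log n+\iota M$. This proves (a) and also shows $\log a_i=-\bar\rho_i\pm D$.

(b) On $[s,t)$ we have $\Delta e^{\bar\rho_i}\ge he^{-D(t)}/m$. Moreover $h(t-s)\ge e^{\Lambda(t)}/2$. Summing proves the claim.

(c) Lemma B.1 covers the gates up to $T_1$. If they stay open before a time $t\ge T_1$, then Lemma B.1(b) and part (b) give

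$$R_i(t)\ge\max\{c\tau,\ \Lambda-2D\}\ge c(1+\Lambda)/\log^2n .$$

By (a), they are open at $t$ as well. Lemma B.2 with $E=\iota(1+\Lambda)$ gives the comparison.

(d) Consider a maximal stretch $[s,t]$ ending at $t$ on which $N_i<0$. Then $N_i(s)\ge-Ch$, and $a_i\ge n^{-3}/2$ on $[s,t)$. If a gate is open on a subinterval $[s',t')$, (9) gives

$$jy_i\big(u_{jri}(t')-u_{jri}(s')\big)\ge h(t'-s')(n^{-3}/2-\iota)-\iota\ge-\iota .$$

So an own preactivation that starts above $\iota$ stays positive and loses at most $\iota$. An opposite preactivation gains at most $\iota$ during an open stretch, and any such stretch beginning after $s$ starts below $Ch$. Each term $jy_i\sigma(u_{jri})$ therefore falls by at most $\iota$. ∎

### C.4 Geometry of the Training Path

For $t>t_0$, let $v_{jr}(t)\in\mathbb R^n$ have coordinates $v_{jrk}=\rho_{jrk}(t)-\rho_{jrk}(t_0)$.

**Lemma C.4.** For $t_0<t\le T_b$ there are numbers $\Pi_j(t)>0$ such that, with $x_{jr}=v_{jr}/\Pi_j$:

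(a) $\varepsilon z_*|\gamma_{jr}(t)-\gamma_{jr}(t_0)|\le\frac12\varepsilon n^{-3}+\iota\Pi_j/\sqrt d$.

(b) All coordinates of $x_{jr}$ are at least $-\iota$, and at least $cn$ of them are at least $c$.

(c) Time splits into $O(\log d)$ intervals. On each, $x_{jr}$ is within $1/n$ in every coordinate of a path whose $k$-th coordinate has size and total variation at most $V_k$. Here $V_k=C$ for regular $k$ and $V_k=n^{o(1)}$ otherwise. In particular, $\sum_kV_k^2\le Cn$.

*Proof.* When $\Lambda<n^{10}$, let $\Pi_j$ be the largest value of $R_k(t)-R_k(t_0)$ over regular $k$ with $y_k=j$, rounded up to a power of two. When $\Lambda\ge n^{10}$, let $\Pi_j=3\Lambda$. In the latter range, Lemma C.3 and $\alpha R_k\le\bar\rho_k\le R_k$ give $R_k\in[\Pi_j/4,\Pi_j]$ for regular $k$. Thus $\Pi_j$ is nondecreasing up to a constant factor.

For $t\le T_1$ we have $\Pi_j\asymp h(t-t_0)$. Later, $\Pi_j\ge c(1+\Lambda)/\log^2n$. By Lemma C.3(a), in both cases

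$$P(t_0,t)\le n^{o(1)}\Pi_j(t).\tag{10}$$

(a) For $ht\le n^{-10}$, use Lemma C.1(c). Otherwise $\Pi_j\ge cn^{-10}$, and the claim follows from Lemma C.2, (10) and $\varepsilon\le\iota/\sqrt d$.

(b) Opposite preactivations are at most $-\varepsilon n^{-3}$ at $t_0$. By (3), (10) and part (a), an opposite gate can be open at $t$ only if

$$|v_{jrk}(t)|+\tfrac12\varepsilon n^{-3}\le\iota\Pi_j(t).$$

In that case $h\le\iota\Pi_j(t)$ too. Hence opposite coordinates of $x_{jr}$ always have size at most $\iota$.

Own coordinates are nonnegative, and the regular ones are at most $1$. Consider the group attaining the maximum in the definition of $\Pi_j$, or either group with $y_k=j$ when $\Lambda\ge n^{10}$. By Lemma A.1(4), filter $(j,r)$ is initially open on $cn$ of its regular members. Lemmas B.1(b) and C.3(c) show that their coordinates are at least $c$.

(c) While $\Lambda<n^{10}$, the normalizer takes $O(\log d)$ values. Every coordinate is monotone while the normalizer is constant, so the bounds just proved suffice.

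It remains to treat own coordinates on the single interval $\Lambda\ge n^{10}$, where $D\le n^{-9}\Lambda$. Fix $k$ and abbreviate $\rho_r=\rho_{y_krk}$. The subtracted value $\rho_r(t_0)\le\iota$ is negligible. Call $r$ *locked* from the first time $s$ in this interval at which $\rho_r(s)\ge n^{-4}\Lambda(s)$.

A locked gate stays open. Indeed, if it is open on $[s,t)$, then Lemma C.3(a–b) gives

$$\rho_r(t)-\rho_r(s)\ge\bar\rho_k(t)-\bar\rho_k(s)\ge\Lambda(t)-\Lambda(s)-3D(t),$$

where the last inequality is trivial if $\Lambda(t)<\Lambda(s)+1$. Thus $\rho_r(t)\ge n^{-4}\Lambda(t)/2$, and the gate is open at $t$.

Split time for this sample into three parts.

1. Before the first lock, every $\rho_r/\Lambda$ is below $n^{-4}$.
2. From the first lock until $\Lambda$ has grown by $1$, the numerator is monotone and $\Lambda$ is constant up to relative error $n^{-10}$.
3. Afterwards, $\bar\rho_k=(1\pm2n^{-9})\Lambda$. Define
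$$\beta_r=\frac{\rho_r\mathbf 1\{r\text{ locked}\}}{\max_{r'}\rho_{r'}},\qquad\bar\beta=\frac1m\sum_r\beta_r .$$
All locked coefficients, including the largest one, have the same increments. So each $\beta_r\in[0,1]$ is nondecreasing. Also $\bar\beta\ge1/m$, and $\bar\beta\ge\alpha$ if $k$ is regular. Finally $\rho_r/\Lambda=\beta_r/\bar\beta\pm n^{-2}$, and this ratio has size and total variation at most $2/\inf\bar\beta$.

Joining the three parts adds two jumps, each bounded by the size of the coordinate. This proves (c). ∎

### C.5 Proof of Proposition 5.3

In each group, split the samples that are silent at $t_0$ into batches of size $\lceil n^\nu\rceil$, in index order, and discard the remainder. The batches are determined by $(\mathcal I,X(t_0))$. Fix a batch $J$, and let $\Gamma$ be the standard Gaussian measure on $\mu^\perp$.

**Step 1: an exploration process.** We define an auxiliary trajectory started from $X(t_0)$. From its coefficients form

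$$Y_{jr}(t)=\sum_{k\notin J}v_{jrk}(t)\zeta_k,$$

$$\mathcal C_t=\big\{g\in\mu^\perp:\ \langle g,Y_{jr}(s)\rangle\le-\|Y_{jr}(s)\|\ \text{ for all } j,r\text{ and }t_0<s\le t\big\}.$$

Call $i\in J$ *hidden* at time $t$ if $\zeta_i\in\mathcal C_t$. The auxiliary trajectory follows (1), except that a hidden sample is assigned $N_i=0$ and $\Delta\rho_{jri}=0$. When a sample stops being hidden, $\zeta_i$ is revealed, and its preactivations are computed by summing the last line of (1) from $t_0$.

Work under $\tilde{\mathbb P}$, revealing $\mathcal I$, $X(t_0)$ and $(\zeta_k)_{k\notin J}$ at the start. No update uses a hidden vector, so $\mathcal C_{t+1}$ is determined by the information revealed by time $t$. By induction, given that information, the $H_t$ hidden vectors are independent with law $\Gamma(\cdot\mid\mathcal C_t)$. Therefore, conditionally,

$$H_{t+1}\sim\operatorname{Bin}\big(H_t,\ \Gamma(\mathcal C_{t+1})/\Gamma(\mathcal C_t)\big).$$

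Put $\pi=n^{-\nu/2}$. The binomial generating function shows that

$$\big(1-\pi/\Gamma(\mathcal C_t)\big)^{H_t}$$

is a martingale with values in $[0,1]$, if we stop it just before $\Gamma(\mathcal C_t)$ falls below $\pi$. It equals $1$ once $H_t=0$. Hence

$$\tilde{\mathbb P}\big(\exists t:\ \Gamma(\mathcal C_t)\ge\pi,\ H_t=0\big)\le(1-\pi)^{|J|}\le e^{-n^{\nu/2}}.\tag{11}$$

By a union bound and Lemma 5.2, with high probability under the true law this event occurs for no batch.

**Step 2: the auxiliary and true trajectories agree through $T_b$.** All members of $J$ are silent at $t_0$. Suppose the trajectories agree up to $t\le T_b$, with $t>t_0$, and let $i$ be hidden at $t$. Then $v_{jri}(t)=0$. Lemma C.4(b) gives $\|Y_{jr}\|\ge c\Pi_j\sqrt{nd}$. Summing (1) and using Lemma C.4(a) and (10),

$$u_{jri}(t)\le-\frac{\varepsilon}{2n^3}+\frac{\Pi_j}{\sqrt d}\big(\iota-c\sqrt n+|J|\,n^{o(1)}\big)<0 .$$

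So $i$ is silent in the true trajectory, and the next updates agree.

**Step 3: $\Gamma(\mathcal C_t)\ge n^{-o(1)}$ for $t\le T_b$.** Treat the realized path as fixed. Let

$$\hat Y_{jr}=\frac{Y_{jr}}{\Pi_j\sqrt{nd}},\qquad \mathbf e=\frac{\sum_{k\notin J}\zeta_k}{\|\sum_{k\notin J}\zeta_k\|}.$$

Lemma C.4 and $\|G-I\|\le\delta$ give $\|\hat Y_{jr}\|\le C$ and $\langle\hat Y_{jr},\mathbf e\rangle\ge c$. Write $g\sim\Gamma$ as $Z\mathbf e+g'$, where $Z$ is standard normal and independent of $g'\perp\mathbf e$.

Fix a filter and an interval from Lemma C.4(c), with approximating path $\tilde x$. Then

$$\frac{\|\tilde x(t)-\tilde x(s)\|^2}{n}\le\frac2n\sum_kV_k\operatorname{TV}_{[s,t]}(\tilde x_k),$$

where $\operatorname{TV}$ denotes total variation. The right side is additive over time intervals and has total mass at most $C$. Compare with Brownian motion on a bounded interval by Sudakov–Fernique. This gives $\mathbb E\sup_t\langle g',\hat Y_{jr}(t)\rangle\le C$ on the interval; the approximation error contributes only $O(n^{-1/2})$.

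There are $O(m\log d)$ pairs of a filter and an interval. By Gaussian concentration, with probability at least $1/2$ all these suprema are at most

$$\mathsf w=C\sqrt{\log(m\log d)}=o(\sqrt{\log n}).$$

If also $Z\le-(\mathsf w+C)/c$, then $g\in\mathcal C_t$. Consequently,

$$\Gamma(\mathcal C_t)\ge\tfrac12\Phi\big(-(\mathsf w+C)/c\big)=n^{-o(1)}\ge\pi .$$

By (11), each batch has a hidden sample at every finite $t\le T_b$. The hidden sets decrease, so one sample in each batch is silent throughout $[t_0,T_b]$. By Lemma C.1(b), each group has at least $n^{1-1/A^2-O(\nu)}$ such samples.

**Step 4: $T_b=\infty$.** Suppose $b_j(t)\ge2\log n$ at some $t<T_b$. Then $t>T_1$. A silent flipped sample with true label $j$ has $a_i\ge1/2$. By Lemma C.3(d), every clean sample with that label has $a_i\le2n^{-2}$. Thus $q_j\le-1/(4n)$, and $\theta q_j$ dominates the error $|e_{lr}|\le\varepsilon\theta$ of every filter.

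During a stretch of such times, every positive $\gamma_{jr}$ and every negative $\gamma_{-j,r}$ decreases. A negative $\gamma_{jr}$ can jump only to a value at most $2\theta$. So $b_j$ rises by at most $2\theta$ over the stretch. It starts the stretch at most $2\log n+1$, and therefore cannot reach $3\log n$.

The same argument with signs reversed, using a silent clean sample, shows that $b_j$ cannot reach $-3\log n$. Hence $T_b=\infty$. ∎

### C.6 Proof of Theorem 4.3

For $1\le t<t_0$, we have $b_j\ge c$ by Lemma B.1 and $N_i=o(1)$, so every flipped sample has negative margin. For $t\ge t_0$, silent clean and silent flipped samples with true label $j$ have margins $b_j$ and $-b_j$. One of these is nonpositive, so Proposition 5.3 proves item 1.

Since $T_b=\infty$, Lemma C.3 holds at all times. If $ht\ge n^C$ with $C$ large, every regular sample satisfies

$$N_i\ge\Lambda/2>3\log n,\qquad y_i\langle\bar w,\xi_i\rangle\ge\Lambda/2 .$$

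The first inequality shows that all regular samples are classified correctly, which proves item 2. The second, with Lemma A.1(2), gives $\|\bar w\|\ge c\Lambda\sqrt{n/d}$. Lemma A.2 with $B\le3\log n$ now proves item 3. ∎
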